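# Safe Zones Are Near-Optimal for Privacy-Preserving Distributed Monitoring of Convex Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Safe zones let distributed nodes watch a global condition while rarely communicating, and fewer messages can mean less privacy loss. It has not been known whether private monitoring must work this way. A protocol might do far better by exchanging many heavily randomized messages.**

We show that it cannot, for every convex condition on bounded additive statistics. One combinatorial parameter, the *conflict dimension* $D$, governs each such problem. With $n$ items per node, the problem needs about $D$ bits of communication, a budget of about $D/n$ under pure differential privacy, and a budget of about $\sqrt D/n$ under approximate differential privacy. The lower bounds allow arbitrary interaction, and one safe-zone algorithm, which is not computationally efficient, attains all three. The bounds match up to an $O(\eta)$ change in the error margins and factors polynomial in $1/\eta$, the number of nodes $k$, the dimension $d$ of a statistics vector, and $\log(m/\delta)$, where $m$ is the number of conditions checked. They assume $n=\Omega(\eta^{-2}\log(kmd))$ and, for approximate privacy, $\epsilon\le1$ and $\delta$ somewhat below $(kn)^{-2}$. The result extends to arbitrary monitored functions when normal behavior is a union of $r$ convex sets, with $D+\log r$ in the upper bounds.

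## I. Introduction

Friedman, Sharfman, Keren and Schuster [1] proposed obtaining privacy in distributed monitoring from communication efficiency. Each node receives a *safe zone* and stays silent while its statistics remain inside it. The privacy budget is charged once for each run of silent rounds, so the lifetime of the system depends on how often the zones are violated.

Their experiments also show a gap between this protocol and a trusted third party. A trusted party pays essentially only for a global breach. Distributed nodes also pay for local changes that cancel in the average. Is this extra cost a defect of safe zones, or does every protocol pay it? More generally, what is the smallest budget with which a given condition can be monitored?

We answer both questions for all convex conditions on additive statistics, up to the factors described below. Consider $k$ nodes with $n$ items each, which must perform $m$ checks on $d$-dimensional statistics. A *conflict* is a list of local values, one per node, that would together cause a breach. The *conflict dimension* $D$ is, roughly, the largest number of conflicts for which normal data can decide independently which node displays its value. Our contributions are the following.

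- **A characterization for each problem.** For a convex problem with $D\ge1$, the optimal costs are as follows (Theorems 5.2, 5.3 and 6.1).

| Resource | Optimal cost |
|---|---|
| Communication, deterministic or randomized | $D$ |
| $\epsilon$ under pure privacy | $D/n$ |
| $\epsilon$ under $(\epsilon,\delta)$-privacy | $\sqrt D/n$ |

- **Optimality of safe zones.** Any private monitor for a convex problem can be replaced by a safe-zone monitor that has comparable privacy and sends about $1+(\epsilon n)^2$ bits (Theorem 6.3). Privacy thus implies communication efficiency, which is the converse of the principle behind [1].
- **Detecting is as hard as publishing.** For every family of bounded additive statistics, if two nodes can privately detect that they disagree on one of them, then each node can privately publish all of them at comparable cost (Corollary 6.4).
- **Arbitrary functions.** The characterization covers any monitored function when the behavior on which false alerts are forbidden is a union of $r$ convex sets. The upper bounds then contain $D+\log r$. The term $\log r$ cannot be removed from the communication bound (Proposition 6.5).

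These statements allow the margins to move by $O(\eta)$, for a parameter $\eta$ of our choice, and hide factors polynomial in $k$, $d$, $1/\eta$ and $\log(m/\delta)$. They assume $n=\Omega(\eta^{-2}\log(kmd))$. For approximate privacy they also assume $\epsilon\le1$ and $\delta=O((kn\log(k/\eta))^{-2})$. They are therefore most informative when a few organizations check many conditions at a fixed relative accuracy. Privacy is information-theoretic, and running time is not restricted.

Section II reviews earlier work, Section III defines the problem, and Section IV collects known tools. Section V gives the algorithm, Section VI compares it with all other protocols, and Section VII lists open questions.

## II. Related Work

Safe zones come from geometric monitoring [2] and have been combined with prediction models [3]. Tight communication bounds are known for particular monitored functions [4]. The private protocol of [1] comes with privacy and accuracy guarantees, but with no comparison to the best possible protocol.

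With a trusted party, the sparse vector technique [5] finds the first breach among $m$ checks at a cost logarithmic in $m$. For selection among unrestricted counting queries, polynomial lower bounds are known in the local model [6], [7]. Asi et al. [8] recently proved one for algorithms built from Gaussian aggregation. These results concern one worst-case query family. Characterizations for each query family are known for query *release*, under concentrated privacy [9] and in the non-interactive local model [10]. A monitor only has to raise an alert, so lower bounds for release do not apply to it.

The closest work is on two-party privacy. McGregor et al. [11] bounded the information cost of private protocols, converted short deterministic protocols into private ones, and proved lower bounds for specific functions. Haghifam et al. [12] study pure-private tests of whether two datasets admit a common threshold or halfspace classifier. They treat much finer margins than we do, and resolve logarithmic factors that we ignore. We know of no earlier result that matches privacy with communication for every convex monitoring problem.

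Several ingredients of our proofs are borrowed. Combining a mistake bound with the sparse vector technique follows [13], [14]. Counting shattered sets as a potential is due to Alon, Hanneke, Holzman and Moran [15]. The $k$-way counting inequality in Lemma 5.1 has a close counterpart in Hanneke et al. [16, Lemma 17]. The Hellinger inequalities are from [17], [20], and were applied to distributed testing in [18]. Lemma 6.2 is in the spirit of Fisher information bounds under communication constraints [19] and of fingerprinting [21]. Our contribution is to identify one parameter that controls both sides, and to show that convexity turns any shattered configuration into a hard instance inside the given problem.

## III. Scenario and Goals

Suppose several mail providers follow a long list of terms and combinations of terms. They want an alert when the pooled statistics of any entry become abnormal, and no provider trusts another with its messages.

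In general there are $k\ge2$ nodes. Node $i$ receives a stream $S_i=(q_{i,1},\dots,q_{i,n})$ of items from a finite domain, according to a public schedule of rounds. The *input* $X=(S_1,\dots,S_k)$ is fixed in advance. There are $m$ *checks*. Check $e$ is due in round $t(e)$, where $t(1)\le\dots\le t(m)$. Its *local statistics vectors* and *global vector* are

$$v_i(e;X)=\frac1n\sum_{j=1}^n g_{i,e,j}(q_{i,j}),\qquad v(e;X)=\frac1k\sum_{i=1}^k v_i(e;X).\tag{1}$$

The functions $g_{i,e,j}$ are public, take values in $[-1,1]^d$, and vanish for items that have not yet arrived. Check $e$ has a nonempty *admissible region* $\mathcal A_e\subseteq\mathbb R^d$, such as $\{v:f_e(v)\le T_e\}$ for an arbitrary function $f_e$. The *trajectory* $\tau(X)\in\mathbb R^{kmd}$ lists all the local vectors. Distances and unmarked norms are in $\ell_\infty$.

*Definition 3.1 (Normal Model):* A normal model with $r$ pieces consists of convex sets $N_{h,t}\subseteq\mathbb R^{kmd}$, for $h\in[r]$ and each round $t$, with $N_{h,t+1}\subseteq N_{h,t}$. Every trajectory in $N_{h,t}$ must have its global vector in $\mathcal A_e$ whenever $t(e)\le t$. An input $X$ is *$(a,h)$-normal through $t$* if $\operatorname{dist}(\tau(X),N_{h,t})\le a$. It is *$a$-normal through $t$* if this holds for some $h$.

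*Example 3.1:* In a *convex problem*, every $\mathcal A_e$ is convex, $r=1$, and $N_{1,t}$ consists of all trajectories admissible through round $t$. Then $X$ is $a$-normal through $t$ exactly when $\operatorname{dist}(v(e;X),\mathcal A_e)\le a$ for every check due by round $t$. No assumption about the data is involved.

*Example 3.2:* For a non-convex function such as information gain, a piece may be given by convex subsets of the admissible regions, or by a convex prediction model. Suppose each region contains $p$ designated convex sets, and normal trajectories switch between them at most $z$ times. Then $r\le(mp)^{z+1}$.

### A. Threat Model and Privacy Goals

As in [1], a node trusts neither the coordinator nor the other nodes. Together they see every message, so we treat all messages as public. Parties have private and public coins and may interact arbitrarily within each round. The *transcript* $\Pi$ is a finite string recording the public coins, the messages, their times, and the alert if there is one. Each node's behavior depends only on its own stream, its coins and earlier messages. Hence there are nonnegative functions $p_i$ with

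$$\Pr[\Pi=\pi\mid X]=\prod_{i=1}^k p_i(\pi,S_i).\tag{2}$$

*Definition 3.2 (Differential Privacy [22], [23]):* A protocol is $(\epsilon,\delta)$-private if $\Pr[\Pi\in O\mid X]\le \exp(\epsilon)\Pr[\Pi\in O\mid X']+\delta$ for every set $O$ and all inputs $X,X'$ that differ in one item.

This is required for all inputs, whether normal or not.

### B. Performance Goals

*Definition 3.3 (Monitor):* For $0\le a\le b$, an *$(a,b)$-monitor* satisfies the following for every input $X$.

- **Specificity.** If $X$ is $a$-normal through $t$, an alert is raised by round $t$ with probability at most $1/3$.
- **Recall.** If $\operatorname{dist}(v(e;X),\mathcal A_e)>b$, an alert is raised by round $t(e)$ with probability at least $2/3$.

The *communication cost* is the binary logarithm of the number of possible transcripts, maximized over the public coins. This accounts for information carried by timing.

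The definition describes one epoch of monitoring. With a sliding window of $w$ items, an epoch of $w$ arrivals involves at most $2w$ items, and each item affects at most two epochs. A monitor can therefore be restarted in every epoch indefinitely, with its accuracy guarantee in each, for the privacy cost of two runs.

## IV. Background

### A. Differential Privacy Tools

The distribution $\mathrm{Lap}(\rho)$ has density proportional to $\exp(-|x|/\rho)$. Its absolute value is at least $x$ with probability $\exp(-x/\rho)$. A shift by $x$ changes its density by a factor of at most $\exp(|x|/\rho)$.

*Theorem 4.1 (Composition [24]):* An adaptive composition of $M$ mechanisms, each $(\epsilon_0,0)$-private, is $(M\epsilon_0,0)$-private. For every $\delta\in(0,1)$ it is also $\big(M\epsilon_0^2/2+\epsilon_0\sqrt{2M\ln(1/\delta)},\,\delta\big)$-private.

### B. Transcripts and Hellinger Distance

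Let $\mathrm H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This is at least the total variation distance. We include a proof of the next lemma for completeness.

*Lemma 4.2 ([17], [20]):* Give each node a default and an alternative distribution for its stream. Let $P_A$ be the law of $\Pi$ when the streams are independent and exactly the nodes in $A$ use their alternatives. Then

1. $\mathrm H(P_\emptyset,P_{\{i\}})^2\le2\,\mathrm H(P_\emptyset,P_{[k]})^2$ for each $i$;
2. $\mathrm H(P_\emptyset,P_{[k]})^2\le4\sum_i\mathrm H(P_\emptyset,P_{\{i\}})^2$.

*Proof:* The factorization (2) survives averaging over independent streams. Write $\sqrt{P_\emptyset}=xy$ and $\sqrt{P_{[k]}}=x'y'$, where $x,x'$ are the factors of node $i$. The functions $xy,x'y,xy',x'y'$ are all unit vectors, so

$$\|xy-x'y\|_2^2+\|xy'-x'y'\|_2^2=4-2\sum_\pi xx'(y^2+y'^2)\le4-4\sum_\pi xx'yy'=2\|xy-x'y'\|_2^2 .$$

This proves part 1.

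For disjoint $A,B$ we have $P_AP_B=P_\emptyset P_{A\cup B}$ pointwise, so $\mathrm H(P_A,P_B)=\mathrm H(P_\emptyset,P_{A\cup B})$. Add idle nodes until their total number $K$ is a power of two. Let $E_z$ be the mean of $\mathrm H(P_\emptyset,P_A)^2$ over sets of size $z$.

Any $q$ vectors satisfy $\sum_{i<j}\|w_i-w_j\|_2^2\le q\sum_i\|w_i\|_2^2$. Apply this to $\sqrt{P_A}-\sqrt{P_\emptyset}$, with $A$ ranging over a random partition into $q=K/z$ sets of size $z$. This gives $E_{2z}\le2E_z/(1-1/q)$. Therefore $E_K\le KE_1\prod_{j\ge1}(1-2^{-j})^{-1}\le4KE_1$, which is part 2. ■

## V. Distributed Stream Monitoring with Near-Optimal Safe Zones

Fix margins $0\le a\le b$, a failure probability $\beta\in(0,1/3]$, and $\eta>0$ with $1/\eta$ an integer. Let $G=(\eta\mathbb Z\cap[-1,1])^d$, so that $|G|\le(3/\eta)^d$.

### A. The Conflict Dimension

*Definition 5.1 (Conflict Dimension):* A *conflict* is a pair $(e,c)$, with $c=(c_1,\dots,c_k)\in G^k$, such that $\operatorname{dist}(\frac1k\sum_ic_i,\mathcal A_e)>b$. A *configuration* is a list of conflicts $(e_1,c^1),\dots,(e_z,c^z)$ with $e_1<\dots<e_z$.

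A set of inputs *$h$-shatters* the configuration if, for every $\sigma\in[k]^z$, it contains a *witness* $X^\sigma$ that is $(a,h)$-normal through $t(e_z)$ and satisfies

$$\|v_{\sigma_l}(e_l;X^\sigma)-c^l_{\sigma_l}\|\le\eta\qquad\text{for }l=1,\dots,z.\tag{3}$$

A set $h$-shatters the empty configuration exactly when it is nonempty. The *conflict dimension* $D=D_\eta(a,b)$ is the largest length of a configuration that the set of all inputs $h$-shatters for some $h$.

Condition (3) constrains only one node at each selected check. Everything else about a witness is arbitrary, as long as it is normal.

### B. Assignment of Safe Zones

The coordinator maintains a public set $V$ of *candidates* $(h,X)$. Let $\mathcal S_e(V)$ be the set of pairs $(h,\kappa)$ such that the configuration $\kappa$ uses only checks numbered $e$ or later and is $h$-shattered by $\{X:(h,X)\in V\}$. Define the potential $\Phi_e(V)=|\mathcal S_e(V)|$, for $1\le e\le m+1$.

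The potential cannot increase when $e$ increases or $V$ shrinks. It is zero exactly when $V$ is empty. There are at most $m|G|^k$ conflicts, so

$$\Phi_e(V)\le\Phi_{\max}:=r\,(1+m|G|^k)^D.$$

For $c\in G$, let $V[i,e,c]=\{(h,X)\in V:\|v_i(e;X)-c\|\le\eta\}$. The safe zone of node $i$ at check $e$ is

$$Z_i=\big\{c\in G:\ \Phi_{e+1}(V[i,e,c])>(1-1/k)\,\Phi_e(V)\big\}.\tag{4}$$

A value is thus safe if announcing it would barely reduce the potential. Such values cannot combine into a breach.

*Lemma 5.1:* Suppose that $X$ is $(a,h)$-normal through $t(e)$ for every $(h,X)\in V$. Then every $c\in Z_1\times\dots\times Z_k$ satisfies $\operatorname{dist}(\frac1k\sum_ic_i,\mathcal A_e)\le b$.

*Proof:* Suppose instead that $(e,c)$ is a conflict. Let $\mathcal F_i=\mathcal S_{e+1}(V[i,e,c_i])$ and $\mathcal I=\bigcap_i\mathcal F_i$.

Take $(h,\kappa)\in\mathcal I$ and prepend $(e,c)$ to $\kappa$. The resulting pair lies in $\mathcal S_e(V)$: for a pattern whose first entry is $i$, use a witness for the remaining entries from $V[i,e,c_i]$. If $\kappa$ is empty, the hypothesis supplies the required normality. These pairs are distinct and lie outside $\mathcal S_{e+1}(V)$. Hence $\Phi_e(V)\ge\Phi_{e+1}(V)+|\mathcal I|$.

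Each $\mathcal F_i$ is a subset of $\mathcal S_{e+1}(V)$. Counting memberships and using $k\ge2$ gives

$$\sum_i|\mathcal F_i|\le(k-1)\Phi_{e+1}(V)+|\mathcal I|\le(k-1)\Phi_e(V).$$

But (4) makes the left side greater than $(k-1)\Phi_e(V)$, a contradiction. ■

### C. Local Monitoring and Violation Recovery

The algorithm has the three noise elements of [1]: a perturbed boundary, a noisy inclusion test, and a noisy report. Set

$$M=\lfloor k\ln\Phi_{\max}\rfloor+1,\qquad\rho=\frac{\eta}{2\ln(km(d+2)/\beta)},\qquad\epsilon_0=\frac{2(d+3)}{n\rho}.\tag{5}$$

**Algorithm 1.** Start with $V$ equal to the set of all pairs $(h,X)$. For $e=1,\dots,m$, do the following in round $t(e)$.

1. Delete each $(h,X)$ for which $X$ is not $(a,h)$-normal through $t(e)$. If $V$ is empty, alert and halt.
2. Compute the zones $Z_i$ by (4).
3. If $e=1$, or the previous check had a recovery, each node $i$ draws a new $\alpha_i\sim\mathrm{Lap}(\rho)$.
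4. Each node draws $\nu_{i,e}\sim\mathrm{Lap}(\rho)$. It reports a violation if $\operatorname{dist}(v_i(e),Z_i)+\nu_{i,e}>2\eta+\alpha_i$. The distance to an empty zone is infinite.
5. If any node reports, perform a *recovery*. Each node adds $\mathrm{Lap}(\rho)^d$ noise to $v_i(e)$, rounds each coordinate to the nearest grid value, and posts the result $o_i\in G$. Set $V\leftarrow\bigcap_iV[i,e,o_i]$. If $V$ is empty, or this is the $M$th recovery, alert and halt.

Here $v_i(e)$ is the node's actual local vector. Every node can compute $V$, the zones and the number of recoveries from the transcript.

### D. Accuracy and Privacy Guarantees

*Theorem 5.2 (Accuracy and communication):* Algorithm 1 is an $(a,b+3\eta)$-monitor with error probability at most $\beta$. Its communication cost is at most $M\log_2(1+m2^k|G|^k)$. With all noise set to zero, it is a deterministic $(a,b+3\eta)$-monitor with the same bound on its cost.

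*Proof:* At most $km(d+2)$ noise values are drawn. With probability at least $1-\beta$, all are smaller than $\eta/2$ in absolute value. Assume this event, which always holds without noise. Then:

- a reporting node is more than $\eta$ from its zone;
- a silent node is within $3\eta$ of its zone;
- every posted vector satisfies $\|o_i-v_i(e)\|\le\eta$.

**Specificity.** If node $i$ reports, then $o_i\notin Z_i$. By (4), each recovery therefore multiplies the potential by at most $1-1/k$. After $M$ recoveries the potential is at most $\Phi_{\max}\exp(-M/k)<1$. So the algorithm alerts only when $V$ is empty. If the true input $X$ is $(a,h)$-normal through $t$, then $(h,X)$ survives steps 1 and 5 through round $t$, and there is no alert by then.

**Recall.** Suppose check $e$ ends without an alert. If all nodes were silent, Lemma 5.1 gives $\operatorname{dist}(v(e;X),\mathcal A_e)\le b+3\eta$. Otherwise some candidate survived the recovery. It is $a$-normal through $t(e)$, and its local vectors at $e$ are within $2\eta$ of the true ones. So the distance is at most $a+2\eta\le b+3\eta$.

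**Communication.** For any noise values, the transcript is determined by a list of at most $M$ recoveries. Each is described by a check, a set of reporting nodes, and $k$ grid points. ■

*Theorem 5.3 (Privacy):* Algorithm 1 is $(M\epsilon_0,0)$-private. For every $\delta\in(0,1)$ it is also $\big(M\epsilon_0^2/2+\epsilon_0\sqrt{2M\ln(1/\delta)},\,\delta\big)$-private.

*Proof:* Change one item of node $i$, and let $\Delta=2/n$. Divide the execution into at most $M$ phases, one for each draw of $\alpha_i$. Fix the transcript before a phase and the messages during it. This fixes the zones, and only node $i$'s factor in the probability of these messages depends on the changed item.

Each distance to a zone changes by at most $\Delta$, or is infinite for both streams. Increase $\alpha_i$ by $\Delta$, so that every silent test stays silent on the changed stream. The node reports at most once in the phase. If it does, increase that test's $\nu_{i,e}$ by $2\Delta$, so that it still reports. Shift each of the $d$ recovery noise values by at most $\Delta$ to preserve $o_i$.

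These translations change the density by a factor of at most $\exp((d+3)\Delta/\rho)=\exp(\epsilon_0)$. Each phase is therefore $(\epsilon_0,0)$-private, and Theorem 4.1 applies. ■

The proof does not require the other parties to follow the protocol, provided that node $i$ enforces the limit $M$ itself.

## VI. Evaluation Against Arbitrary Protocols

We now show that every protocol pays for the conflict dimension. Throughout this section assume $a+4\eta\le b$, and put

$$L=\ln(2k/\eta),\qquad s_0=\lceil4\eta^{-2}\ln(24kmd)\rceil,\qquad\delta_0=\frac1{288\,(knL)^2}.$$

*Theorem 6.1 (Lower bounds):* Let $n\ge s_0$ and $D=D_\eta(a,b)$. Consider any $(a+\eta,\,b-3\eta)$-monitor.

1. If its communication cost is $C$, then $D\le36\,ks_0L^2\,C$.
2. If it is $(\epsilon,0)$-private, then $D\le36\,k^2s_0L^2\,n\epsilon$.
3. If it is $(\epsilon,\delta)$-private with $\epsilon\le1$ and $\delta\le\delta_0$, then $D\le288\,(kL\,n\epsilon)^2$.

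The proof occupies the next two subsections. The witnesses themselves need not be hard inputs. They might form an error-correcting code, so that the nodes could verify agreement by hashing. We therefore splice many witnesses together. Convexity keeps the splice nearly normal, and it lets us move continuously between patterns.

### A. Spliced Inputs

Assume $D\ge1$. Fix an $h$-shattered configuration of length $D$, with witnesses $X^\sigma$. Let $s_0\le s\le n$, and cut each node's positions into $s$ segments of length at most $2n/s$. Every segment of every node independently draws a *label* $\sigma\in[k]^D$. It then copies the items that $X^\sigma$ has at those positions of that node.

Suppose the labels at node $i$ have distribution $\mu_i$. By (1), the expected local vector of the splice is $\mathbb E_{\sigma\sim\mu_i}v_i(e;X^\sigma)$. Each coordinate of the trajectory is a sum of independent terms whose squared ranges total at most $8/s$. Hoeffding's inequality gives

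$$\Pr\big[\|\tau-\mathbb E\tau\|>\eta\big]\le2kmd\,\exp(-s\eta^2/4)\le1/12.\tag{6}$$

For $w\in[k]$ and $u\in[0,L]$, let $\mu_{w,u}$ be the distribution on $[k]$ that gives $w$ relative weight $\exp(u)$ and every other value relative weight 1. At $u=0$ it is uniform. At $u=L$ it gives $w$ probability at least $1-\eta/2$.

Now let all nodes use the same label distribution $\bigotimes_{l=1}^D\mu_{w_l,u_l}$, and call the law of the transcript $P$. For a segment with label $\sigma$, define $\xi\in\mathbb R^D$ by

$$\xi_l=\mathbf 1[\sigma_l=w_l]-\mu_{w_l,u_l}(w_l).$$

These coordinates are independent and centered, and each has a range of length 1. Let $W_i$ be the sum of $\xi$ over the segments of node $i$, and let $W=\sum_iW_i$. The derivative in $u_l$ of the log-probability of all the labels is the $l$th coordinate $W^{(l)}$. Therefore

$$\partial_{u_l}P(\pi)=P(\pi)\,\mathbb E[W^{(l)}\mid\pi],\qquad\|\partial_{u_l}\sqrt P\|_2^2=J_l/4,\tag{7}$$

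where $J_l=\mathbb E\big[\mathbb E[W^{(l)}\mid\Pi]^2\big]$.

*Lemma 6.2:* For every choice of the $w_l$ and $u_l$, we have $\sum_lJ_l\le\Lambda$, where

1. $\Lambda=sC/2$ if the communication cost is $C$;
2. $\Lambda=skn\epsilon/2$ under $(\epsilon,0)$-privacy;
3. $\Lambda=2kn^2(\epsilon^2+D\delta)$ under $(\epsilon,\delta)$-privacy, if $\epsilon\le1$ and $s=n$.

*Proof:* Let $Y_i=\mathbb E[W_i\mid\Pi]$. By (2), the labels of different nodes remain independent given $\Pi$. For $i\ne j$ this gives $\mathbb E\langle Y_i,Y_j\rangle=\mathbb E\langle W_i,W_j\rangle=0$. Hence

$$\sum_lJ_l=\sum_i\mathbb E\|Y_i\|_2^2.$$

**Cases 1 and 2.** Let $\Sigma_i$ denote all the labels of node $i$. Hoeffding's lemma gives $\ln\mathbb E\exp\langle\theta,W_i\rangle\le s\|\theta\|_2^2/8$. By the variational formula for relative entropy,

$$\mathrm{KL}\big(\mathrm{law}(\Sigma_i\mid\pi)\,\big\|\,\mathrm{law}(\Sigma_i)\big)\ge\sup_\theta\Big(\langle\theta,Y_i(\pi)\rangle-\frac s8\|\theta\|_2^2\Big)=\frac2s\|Y_i(\pi)\|_2^2 .$$

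Thus $\sum_lJ_l\le\frac s2\sum_iI(\Sigma_i;\Pi)$, with information measured in nats.

In case 1, the $\Sigma_i$ and the public coins are independent, so $\sum_iI(\Sigma_i;\Pi)\le I(\Sigma_1,\dots,\Sigma_k;\Pi)\le C$. In case 2, changing the $n$ items of node $i$ one at a time gives $P(\pi\mid\Sigma_i)\le\exp(n\epsilon)P(\pi)$. So $I(\Sigma_i;\Pi)\le n\epsilon$.

**Case 3.** Each segment is now a single item. Fix one, and let $P_\sigma$ be the law of $\Pi$ given that its label is $\sigma$. The privacy inequality holds in both directions between $P_\sigma$ and $P=\mathbb E_\sigma P_\sigma$.

Clip $P_\sigma(\pi)$ to the interval $[\exp(-\epsilon)P(\pi),\exp(\epsilon)P(\pi)]$. Write the clipped value as $P(\pi)(1+\phi_\sigma(\pi))$, and the remainder as $\psi_\sigma(\pi)$. Then

$$|\phi_\sigma(\pi)|\le2\epsilon,\qquad\sum_\pi|\psi_\sigma(\pi)|\le2\delta,\qquad\mathbb E_\sigma|\psi_\sigma(\pi)|\le\mathbb E_\sigma|P_\sigma(\pi)-P(\pi)|\le2P(\pi).$$

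Since $\xi$ is centered, Bayes' rule gives

$$\mathbb E[\xi\mid\pi]=\mathbb E_\sigma[\xi\,\phi_\sigma(\pi)]+\mathbb E_\sigma[\xi\,\psi_\sigma(\pi)]/P(\pi).$$

The $\xi_l$ are orthogonal and have variance at most $1/4$. By Bessel's inequality, the first term has squared Euclidean norm at most $\epsilon^2$. For coordinate $l$ of the second term, Cauchy–Schwarz gives

$$\sum_\pi\frac{(\mathbb E_\sigma[\xi_l\psi_\sigma(\pi)])^2}{P(\pi)}\le2\sum_\pi\mathbb E_\sigma\big[\xi_l^2|\psi_\sigma(\pi)|\big]\le\delta .$$

So $\mathbb E\|\mathbb E[\xi\mid\Pi]\|_2^2\le2(\epsilon^2+D\delta)$. Each $Y_i$ is a sum of $n$ such vectors, and the triangle inequality completes the proof. ■

### B. From a Normal Splice to a Breach

*Proof of Theorem 6.1:* Take $s=s_0$ in cases 1 and 2, and $s=n$ in case 3.

**A neglected conflict.** Draw the pairs $(w_l,u_l)$ independently and uniformly from $[k]\times[0,L]$. By Lemma 6.2, there is an index $l$, and a fixing of all the other pairs, such that

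$$\frac1{kL}\sum_{w=1}^k\int_0^LJ_l(w,u)\,du\le\frac\Lambda D .$$

From now on only the distribution of coordinate $l$ of the labels varies. Let $P^0$ be the transcript law when it is uniform at all nodes. Let $P^w$ be the law when it is $\mu_{w,L}$ at all nodes. Integrating (7) and applying Cauchy–Schwarz gives

$$\sum_w\mathrm H(P^0,P^w)^2\le\sum_w\frac L4\int_0^LJ_l(w,u)\,du\le\frac{kL^2\Lambda}{4D}.$$

**Letting the nodes disagree.** Let $Q$ be the law when every node $i$ uses $\mu_{i,L}$. Let $Q^i$ be the law when node $i$ uses $\mu_{i,L}$ and the others use the uniform distribution. Part 2 and then part 1 of Lemma 4.2 give

$$\mathrm H(P^0,Q)^2\le4\sum_i\mathrm H(P^0,Q^i)^2\le8\sum_i\mathrm H(P^0,P^i)^2\le\frac{2kL^2\Lambda}D.\tag{8}$$

**The monitor must distinguish $P^0$ from $Q$.** Put $t=t(e_D)$. Under $P^0$ all nodes use the same label distribution. The expected trajectory is therefore a convex combination of the $\tau(X^\sigma)$, and lies within $a$ of $N_{h,t}$. By (6), the splice is $(a+\eta)$-normal through $t$ with probability at least $11/12$. An alert by round $t$ thus has probability at most $5/12$.

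Under $Q$, a label at node $i$ has $\sigma_l=i$ with probability at least $1-\eta/2$. In that case (3) places the witness's local vector within $\eta$ of $c^l_i$. Otherwise that vector is within 2 of $c^l_i$. The expected local vector at check $e_l$ is therefore within $2\eta$ of $c_i^l$.

By (6), with probability at least $11/12$ every node's local vector is within $3\eta$ of its $c_i^l$. Since $(e_l,c^l)$ is a conflict, the global vector is then more than $b-3\eta$ from $\mathcal A_{e_l}$. An alert by round $t$ thus has probability at least $7/12$.

**Conclusion.** We have $\mathrm H(P^0,Q)\ge1/6$, so (8) gives $D\le72kL^2\Lambda$. Cases 1 and 2 follow from Lemma 6.2. In case 3 we get $D\le144(knL)^2(\epsilon^2+D\delta)$, and the term containing $\delta$ is at most $D/2$. ■

### C. Optimality of Safe Zones

Fix $\delta\in(0,\delta_0]$ and let $\lambda=\ln(2kmd/(\eta\beta\delta))$. We write $\lesssim$ for an inequality up to a factor polynomial in $k$, $d$, $1/\eta$ and $\lambda$.

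*Theorem 6.3 (Main theorem):* Consider any admissible regions and any normal model with $r$ pieces, and let $n\ge s_0$. Suppose that, for some $B\ge1+\ln r$, there is an $(a+\eta,b-3\eta)$-monitor with **at least one** of the following properties:

1. its communication cost is at most $B$;
2. it is $(B/n,0)$-private;
3. it is $(\sqrt B/n,\delta)$-private, and $\sqrt B\le n$.

Then Algorithm 1 is an $(a,b+3\eta)$-monitor with **all** of the following properties:

- its communication cost is $\lesssim B$, as is that of its deterministic version;
- it is $(\epsilon_1,0)$-private, with $\epsilon_1\lesssim B/n$;
- it is $(\epsilon_2+\epsilon_2^2,\delta)$-private, with $\epsilon_2\lesssim\sqrt B/n$.

Under property 3, one can take $\epsilon_2=O(k^2d^{3/2}\lambda^3/\eta)\cdot\sqrt B/n$.

*Proof:* In each case Theorem 6.1 gives $D\lesssim B$. By (5),

$$M=O(1+k\ln r+k^2d\lambda D)\lesssim B,\qquad\epsilon_0=O\big(d\lambda/(n\eta)\big).$$

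Apply Theorems 5.2 and 5.3, with $\epsilon_1=M\epsilon_0$ and $\epsilon_2=\epsilon_0\sqrt{2M\lambda}$. Under property 3 we have $D=O(k^2\lambda^2B)$. Then $M=O(k^4d\lambda^3B)$, which gives the explicit bound. ■

The theorem also has content without privacy. For convex problems, randomized sketches cannot beat deterministic safe zones by more than the stated factors and change of margins.

*Example 6.1:* Two providers hold $n$ messages each. A message contains at most $p$ of $m$ listed terms, where $1\le p\le m$. After the messages arrive, check $e$ asks whether the pooled frequency of term $e$ is at most $1/2$. For $b<1/2$ we have $p\le D\le p/b$.

For the lower bound, take $p$ terms, each with the conflict $c=(1,1)$. In the witness $X^\sigma$, every message at node $i$ contains exactly the terms $l$ with $\sigma_l=i$. For the upper bound, every conflict has $c_1>2b$. The witness for $\sigma=(1,\dots,1)$ then has $D$ frequencies above $2b-\eta\ge b$ at node 1, and these frequencies sum to at most $p$.

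Thus, at fixed margins strictly between $0$ and $1/2$ and in the parameter range of Theorem 6.1, the optimal approximate-privacy budget is $\sqrt p/n$ up to logarithmic factors. A trusted party needs only $O(\log m)/n$ [5]. With $p=m$, two providers can afford $O((\epsilon n)^2)$ checks, whereas a trusted party can afford exponentially many in $\epsilon n$.

### D. Additional Trade-offs

*1) Detecting versus publishing:* The sparse vector technique is useful because noticing one large value is much cheaper than estimating all values. For comparisons between two nodes, no family of additive statistics retains this advantage beyond the factors below.

Take any scalar statistics $v_1(e)$ of the form (1). Their *comparison problem* is the convex problem with $k=2$, $g_{2,e,j}=-g_{1,e,j}$ and $\mathcal A_e=\{0\}$.

*Corollary 6.4:* Let $n\ge s_0$, $1/n\le\epsilon\le1$ and $0<\delta\le\delta_0$. Suppose the comparison problem has an $(\epsilon,\delta)$-private $(\eta,b-3\eta)$-monitor. Then a single node can publish each of its $m$ statistics when it is due, with all errors at most $2b+3\eta$ with probability at least $1-\beta$. The mechanism is $(\epsilon'+\epsilon'^2,\delta)$-private, with $\epsilon'=O(\lambda^3\epsilon/\eta)$.

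*Proof:* The node simulates Algorithm 1 with $a=0$, giving its stream to both parties. This input is $0$-normal throughout, so on the event in the proof of Theorem 5.2 there is no alert.

After a recovery, the node publishes $o_1$, which has error at most $\eta$. After a silent check, it publishes the least $c_1\in Z_1$. Some $c_2\in Z_2$ is within $3\eta$ of $-v_1(e)$, and Lemma 5.1 gives $|c_1+c_2|\le2b$. So the error is at most $2b+3\eta$.

One item now affects both simulated parties, so each phase is $(2\epsilon_0,0)$-private. The calculation in Theorem 6.3, with $B=(n\epsilon)^2$, gives the privacy bound. ■

*2) The price of non-convexity:* The requirement $B\ge\ln r$ in Theorem 6.3 cannot be dropped, even when every admissible trajectory counts as normal.

*Proposition 6.5:* Fix $0\le a'<b'<1/16$. There are problems with $k=d=2$ and $r=2^m$ that have an $(O(1/n),0)$-private $(a',b')$-monitor with communication cost $O(1)$, while every deterministic $(a',b')$-monitor has cost $\Omega(m)$.

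*Proof:* Let the item domain be a code in $\{\pm1\}^m$ with $2^{\Omega(m)}$ words and relative distance at least $1/4$. Let $x$ and $y$ be the averages of the items at the two nodes. All checks are due in one round, with

$$v_1(e)=(x_e,0),\qquad v_2(e)=(0,y_e),\qquad\mathcal A_e=\{\pm(\tfrac12,\tfrac12)\}.$$

The admissible trajectories form $2^m$ convex pieces, one for each choice of signs.

Suppose $\min_e|x_e|\ge1-2b'$. The items then have average relative distance at most $b'$ from $\operatorname{sign}(x)$. More than half of them are at distance below $1/8$, and these must all be the same codeword. So $\operatorname{sign}(x)$ is that codeword. The same argument applies to $y$.

The public coins choose eight independent uniform checks. The nodes post $\min_e|x_e|$, $\min_e|y_e|$, and their values at the chosen checks. They use Laplace noise of constant scale and a finite grid of constant size, so that all errors are at most $(b'-a')/2$ with probability at least $0.9$. This is $(O(1/n),0)$-private. They alert if a posted minimum is below $1-a'-b'$, or if a posted pair differs in sign.

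When the errors are this small, an $a'$-normal input causes no alert. A breach by more than $b'$ either makes a minimum smaller than $1-2b'$, which is detected, or makes the two sign vectors distinct codewords. The latter is missed with probability at most $(3/4)^8$. The total error probability is below $1/3$.

Now consider a deterministic monitor, and inputs in which all items of both nodes equal one codeword. If two such inputs had the same transcript, then by (2) so would the input that gives one codeword to each node. That input breaches some check by distance 1. So there are $2^{\Omega(m)}$ transcripts. ■

## VII. Discussion and Future Work

For convex conditions, and within the stated factors, a private monitor exists precisely when a communication-efficient one does, and safe zones provide both. In terms of the lifetime studied in [1], an approximate-privacy budget $\epsilon$ lasts until the conflict dimension of the checks performed reaches about $(\epsilon n)^2$.

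Three limitations remain. First, we have not determined the optimal dependence on $k$, $d$ and $1/\eta$ for each problem. The characterization says little when these factors dominate, as they do for a single slowly moving average with a very small margin. Second, Algorithm 1 enumerates inputs and configurations. We do not know whether comparably good zones can be computed in polynomial time. Third, the algorithm needs only bounded sensitivity, but the lower bound uses additivity when it splices witnesses. A characterization for general low-sensitivity statistics would need a replacement for that step.

## References

[1] A. Friedman, I. Sharfman, D. Keren, and A. Schuster, "Privacy-preserving distributed stream monitoring," in *NDSS*, 2014.

[2] I. Sharfman, A. Schuster, and D. Keren, "A geometric approach to monitoring threshold functions over distributed data streams," in *SIGMOD*, 2006.

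[3] N. Giatrakos, A. Deligiannakis, M. Garofalakis, I. Sharfman, and A. Schuster, "Prediction-based geometric monitoring over distributed data streams," in *SIGMOD*, 2012.

[4] D. P. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," in *STOC*, 2012.

[5] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan, "On the complexity of differentially private data release: Efficient algorithms and hardness results," in *STOC*, 2009.

[6] J. Ullman, "Tight lower bounds for locally differentially private selection," arXiv:1802.02638, 2018.

[7] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *COLT*, 2019.

[8] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou, "Complexity of differentially private selection via federated APIs," arXiv:2610.38789, 2026.

[9] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke, "Towards instance-optimal private query release," in *SODA*, 2019.

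[10] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *STOC*, 2020.

[11] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *FOCS*, 2010.

[12] M. Haghifam, K. K. Patel, A. Blum, G. Fanti, and J. Ziani, "Should we combine our data? Algorithms and limits for privately assessing data sharing," arXiv:2611.03599, 2026.

[13] A. Roth and T. Roughgarden, "Interactive privacy via the median mechanism," in *STOC*, 2010.

[14] A. Gupta, A. Roth, and J. Ullman, "Iterative constructions and private data release," in *TCC*, 2012.

[15] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," in *FOCS*, 2021.

[16] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang, "PAC learning with multiple correct answers," arXiv:2611.05133, 2026.

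[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, no. 4, 2004.

[18] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *STOC*, 2016.

[19] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *Journal of Machine Learning Research*, vol. 21, 2020.

[20] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *APPROX-RANDOM*, 2009.

[21] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *STOC*, 2014.

[22] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

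[23] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *EUROCRYPT*, 2006.

[24] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *TCC*, 2016.
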